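# Distributed Nash Equilibrium Seeking with Compressed and Event-triggered Communication over Time-varying Digraphs: Linear Convergence and Tight Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibrium (NE) seeking by difference compression needs a fixed network, because each receiver must track a reference point of each sender. We remove this restriction for unconstrained games whose mapping is Lipschitz and restricted strongly monotone, with condition number $\kappa$. The $n$ agents communicate over any sequence of digraphs that is strongly connected over each window of $B$ rounds. They share random bits but receive no acknowledgments. The compressor only has to reproduce sign vectors with relative squared error $1-\delta$, with probability $p$. We propose a verification-triggered compressed algorithm (VTC-DNES) that converges linearly for every such network and compressor. If the joint action has dimension $d\ge n/\delta$, it reaches accuracy $\varepsilon$ in $O(\kappa B(n+1/\delta)p^{-1}\log(1/\varepsilon))$ rounds. When $d$ is large relative to the round and gradient budgets, this bound is optimal in the worst case among all randomized first-order algorithms. In the same regime, history-dependent networks force $\Omega(n\kappa B(n+1/\delta)\log(1/\varepsilon))$ transmissions under any triggering rule. VTC-DNES attains this bound too when $p=1$.

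## I. INTRODUCTION

Noncooperative games model the sharing of roads, power grids and radio spectrum among selfish users. In large systems no player observes all the other actions, so an NE has to be computed through messages between neighbors. The cost of this computation is measured by the number of rounds, the number of transmissions and the size of each message.

With exact messages, linear convergence is known on time-varying networks [3], [4]. On fixed undirected graphs, Tatarenko and Nedić [5] obtain a time constant that is quadratic in the condition number for restricted strongly monotone games.

To shorten the messages, Chen et al. [2] introduced difference compression into NE seeking. The work closest to ours is that of Chen, Huo, Wu, Dey and Shi [1], whose ETC-DNES algorithm adds an event trigger. Their main theorem states mean-square convergence on a fixed digraph for vanishing thresholds, with a linear rate for geometric ones. It does not bound the number of transmissions, and time-varying networks are left as future work. More recently, Ren et al. [6] obtained linear convergence with very short messages on fixed undirected graphs, and Balani et al. [7] treated compression through a server. In distributed optimization, time-varying digraphs have been handled for sparsified messages [8].

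The obstacle on a time-varying digraph is that a sender does not know who heard it. A compressed difference is useful only to a receiver that also has the earlier differences, and a single missed packet can prevent ETC-DNES from reaching the NE (Remark 1). We therefore apply the compressor to codewords. An agent decodes its own compressed packet and transmits only if the result is correct. Each packet is then intelligible on its own.

The contributions are as follows.

1. For Lipschitz, restricted strongly monotone games, VTC-DNES converges linearly, in mean square and almost surely, on every $B$-strongly connected network (**Theorem 1**). The assumptions on the network and on the compressor are both weaker than in [1]. In return, the agents use common random bits and a common initial point.
2. The time constant is linear in $\kappa$. On a fixed digraph of diameter $D$, with $\delta$ and $p$ fixed, it is $O(\kappa(D+\log n))$. The one derived in [1] is at least $16n\kappa^2$. If $\delta d\ge n$, the costs of the network and of compression add instead of multiplying.
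3. Any common positive vanishing threshold sequence can be used, and the number of transmissions is logarithmic in the inverse threshold (**Corollary 1**).
4. In sufficiently high dimension we prove worst-case lower bounds on rounds and on transmissions (**Theorem 2**). The first matches Theorem 1 up to a constant factor. The second uses a history-dependent network and matches it for $p=1$.

Several tools are borrowed. The outer iteration is Popov's method [9] with a zooming quantizer [10]. Scrambling a code by common randomness follows Lipton [11]. Random linear network coding is due to Ho et al. [12], and its analysis on dynamic networks to Haeupler and Karger [13], [14]. The lower bound uses a randomly rotated chain [15] split between two distant agents [16], [17]. Quadratic broadcast bounds for forwarding tokens in dynamic networks appear in [18]. We add the self-verifying use of an arbitrary compressor, and a game in which every advance along the chain costs $\Omega(d)$ bits.

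*Notations:* $\|\cdot\|$ is the Euclidean norm, $[x]_i$ is the block of $x$ that belongs to agent $i$, and $[z]_0^a=\min\{a,\max\{0,z\}\}$. The field with two elements is $\mathbb F_2$, and $\operatorname{sgn}(0)=1$. The constant $c>0$ and the constants in $O,\Omega,\Theta$ are absolute.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, operate in synchronous rounds. In round $k$ each agent either stays silent or broadcasts one packet, which reaches its out-neighbors in a digraph $G_k$. It is not told who they are. The graph $G_k$ may be random and may depend on the past, but given the past it is independent of the random draws of round $k$. The rounds are divided into consecutive *windows* of $B$ rounds.

**Assumption 1.** The union of the graphs of each window is strongly connected.

In general we put $H=n$. If every window contains all edges of one fixed digraph of diameter at most $D<n$, we may instead put $H=\max\{D,\lceil\log_2n\rceil\}$. The setting of [1] is the second case with $B=1$.

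### B. Compressors

In each round an agent may call its compressor once, and its packet must be the output $\mathcal C_{i,k}(u)=\mathcal C_{i,k}(u,\xi_{i,k})\in\mathbb R^d$. The variables $\xi_{i,k}$ are independent of each other and of all other random draws.

**Assumption 2.** There are $r>0$ and $\delta,p\in(0,1]$ such that, for all $i,k$ and all $u\in\{\pm1\}^d$,
$$\Pr\big(\|\mathcal C_{i,k}(u)/r-u\|^2\le(1-\delta)d\big)\ge p. \tag{1}$$

In [1] it is assumed that $\mathbb E\|\mathcal C_{i,k}(x)/r-x\|^2\le(1-\delta_0)\|x\|^2$ on all of $\mathbb R^d$. By Markov's inequality and $(1-\delta_0)/(1-\delta_0/2)\le1-\delta_0/2$, this implies (1) with $\delta=p=\delta_0/2$. For deterministic compressors such as Top-$k$, and for Rand-$k$, one can take $\delta=\delta_0$ and $p=1$. Assumption 2 also admits compressors with finitely many outputs, which the global condition excludes.

### C. Problem Formulation

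Agent $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $J_i(x_i,x_{-i})$. Let $d=\sum_id_i$ and $F(x)=(\nabla_1J_1(x),\dots,\nabla_nJ_n(x))$.

**Assumption 3.** Each $J_i$ is convex and differentiable in $x_i$, and $F$ is $L$-Lipschitz. There are an NE $x^\star$ and $\mu>0$ such that
$$\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2\qquad\text{for all }x\in\mathbb R^d.$$

Then $F(x^\star)=0$ and the NE is unique. Put $\kappa=L/\mu\ge1$ and $R=\max\{1,\|x^\star\|\}$. The agents know their indices and $n,(d_i),B,H,L,\delta,p$, and they have fresh common random bits in each round. They need not know $\mu$, $R$, $r$ or the graphs.

**Remark 1.** In ETC-DNES (notation of [1]), agent $i$ stores a vector $h_{i,w}$ that must equal $\sum_lw_{il}h_l$. Take the identity compressor and zero thresholds, and let $i$ miss one packet $q_{j,k}\ne q_{j,k-1}$. It reuses $q_{j,k-1}$, so the two vectors differ from then on by $\Delta=\alpha w_{ij}(q_{j,k-1}-q_{j,k})\ne0$. Every later update of $i$ contains the term $\gamma\Delta$, while all its other increments vanish at the NE. Hence the estimates cannot converge to the NE.

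## III. VERIFICATION-TRIGGERED AND COMPRESSED DISTRIBUTED NE SEEKING ALGORITHM (VTC-DNES)

### A. Algorithm Development

All agents keep identical copies of an estimate $h_t\in\mathbb R^d$ and a scale $s_t>0$. Agent $i$ also keeps a private vector $z_{i,t}\in\mathbb R^{d_i}$. Its estimate $x_{(i),k}$ of the joint action after $k$ rounds is the latest $h_t$. Set $\eta=1/(20L)$ and $A=\lceil32\sqrt n\rceil$.

**Alarms:** An alarm lasts $H$ windows. An agent that raises it transmits an arbitrary compressor output in every round. Every other agent is silent until it hears a packet, and then does the same. In each window the set of transmitting agents, if nonempty and proper, gains a member. In the second case of Section II-A it gains all its out-neighbors in the fixed digraph. So at the end everybody knows, without error, whether anybody raised the alarm.

> **Algorithm 1: VTC-DNES, at agent $i$**
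>
> Set $h_0=0$ and $z_{i,0}=0$. For $j=0,1,\dots$ run an alarm, raising it if $\eta\|\nabla_iJ_i(0)\|>2^j$. At the first $j$ for which nobody raises it, stop and set $s_0=2^j$.
>
> For $t=0,1,\dots$:
> 1. Set $v_{i,t}=z_{i,t}-\eta\nabla_iJ_i(h_t)-[h_t]_i$.
> 2. Set $a_{i,t}=\max\{1,\lceil A\|v_{i,t}\|/s_t\rceil\}$ and $\lambda_{i,t}=a_{i,t}s_t/A$.
> 3. Obtain $\hat v_{i,t}$ by rounding each entry of $v_{i,t}$ to the nearest multiple of $\lambda_{i,t}/(10\sqrt{d_i})$.
> 4. Make all pairs $(a_{j,t},\hat v_{j,t})$ known to all agents by Algorithm 2.
> 5. Set $h_{t+1}=h_t+\hat v_t$ and $s_{t+1}=2\lambda_t+s_t/16$, where $\lambda_t=(\sum_j\lambda_{j,t}^2)^{1/2}$.
> 6. Set $z_{i,t+1}=z_{i,t}-\eta\nabla_iJ_i(h_{t+1})$.

Here $z_t,v_t,\hat v_t$ denote the stacked vectors. Lemma 3 will show that $a_{i,t}\le A$. Since $\|v_{i,t}\|\le\lambda_{i,t}$, the absolute values of the integer multipliers in step 3 sum to at most $10.5d_i$. Write each in unary, with a sign bit and a stop bit. The pair of agent $i$ then fits in a string of fixed length $13d_i+\lceil\log_2A\rceil$. The total length is
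$$d'=13d+n\lceil\log_2A\rceil=O(d+n\log n).$$

**Event-triggered Mechanism:** We use the existence of good binary codes [19]. There are absolute constants $C_1\ge1$ and $\beta\in(0,1)$ such that, for every $b\ge1$, some code $\{0,1\}^b\to\{\pm1\}^{N_c}$ with $N_c\le C_1b$ corrects any pattern of at most $\beta N_c$ errors. Put
$$b=\lfloor\beta\delta d/(4C_1)\rfloor,$$
and suppose for now that $b\ge2$.

In each round the common bits supply a uniform $\sigma\in\{\pm1\}^d$. Independently, they supply uniformly random disjoint sets $P_1,\dots,P_{N_c}\subset\{1,\dots,d\}$ of size $\nu=\lfloor d/N_c\rfloor$. Note that $\nu\ge2/(\beta\delta)$. For a message $\mathsf m$ with codeword $(c_j)$, the vector $\mathrm{Enc}(\mathsf m)$ has $l$-th entry $\sigma_lc_j$ if $l\in P_j$, and $\sigma_l$ if $l$ lies in no $P_j$. For $q\in\mathbb R^d$, the message $\mathrm{Dec}(q)$ is obtained by decoding the signs of the sums $\sum_{l\in P_j}\sigma_lq_l$.

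To *offer* $\mathsf m$, agent $i$ computes $q=\mathcal C_{i,k}(\mathrm{Enc}(\mathsf m))$ and
$$\text{transmits }q\quad\text{if and only if}\quad\mathrm{Dec}(q)=\mathsf m. \tag{2}$$
Receivers apply the same map $\mathrm{Dec}$, so they never obtain a wrong message.

**Transmission of Compressed Values:** Let
$$\ell=\min\{\lfloor b/2\rfloor,\lceil d'/n\rceil\},\qquad\Lambda=\lfloor b/(2\ell)\rfloor.$$
Each agent cuts its string into *tokens* of $\ell$ bits, padding the last one. By a fixed rule the tokens are dealt evenly to $\Lambda$ *lanes*. Let $m_0$ be the largest number of tokens in a lane, and put $\gamma=\min\{\ell,m_0\}$. The tokens are sent in $N_b=\lceil m_0/\gamma\rceil$ *batches* of $\gamma$ tokens per lane. Empty places are filled with zero tokens owned by agent 1. Within a batch, the $j$-th token of a lane is prefixed with the $j$-th unit vector of $\mathbb F_2^\gamma$.

> **Algorithm 2: Exchange of strings**
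>
> If $b<2$, announce the $d'$ bits one at a time, with one alarm per bit.
>
> Otherwise treat the batches in turn. For each lane, every agent keeps the span in $\mathbb F_2^{\gamma+\ell}$ of the vectors it owns or has received. Repeat the following *frame* until nobody raises its alarm.
> 1. In every round of $\lceil64(H+\gamma)/p\rceil$ windows, privately draw a uniform element of each span and offer their concatenation by rule (2). It has $\Lambda(\gamma+\ell)\le b$ bits and is padded with zeros.
> 2. Run an alarm, raising it if some span has dimension less than $\gamma$.

A frame is *successful* if nobody raises its alarm. Every agent then recovers the whole batch by Gaussian elimination. For $b<2$ we regard the exchange as one batch with one frame, which is always successful.

### B. Convergence Analysis

**Lemma 1.** Under Assumption 2, for $b\ge2$, any fixed message that is offered is transmitted with probability at least $p/2$.

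*Proof.* Given the sets $P_j$, the vector $u=\mathrm{Enc}(\mathsf m)$ is uniform on $\{\pm1\}^d$. Hence $(u,q)$ is independent of these sets. Condition on a value of $(u,q)$ for which the event in (1) holds.

Put $y_l=u_lq_l/r$, and let $\bar y$ and $\bar y_2$ be the averages of $y_l$ and $y_l^2$. The event says that $2\bar y\ge\bar y_2+\delta$. Thus $\bar y>0$ and $\bar y^2\ge\delta\bar y_2$.

We have $\sum_{l\in P_j}\sigma_lq_l=rc_j\sum_{l\in P_j}y_l$. The last sum is taken over a uniform sample without replacement, so it has mean $\nu\bar y$ and variance at most $\nu\bar y_2$. By Chebyshev's inequality it is nonpositive with probability at most $1/(\delta\nu)\le\beta/2$. By Markov's inequality, with probability at least $1/2$ at most $\beta N_c$ signs are wrong, and then $\mathrm{Dec}(q)=\mathsf m$. ∎

Define
$$M=\begin{cases}\dfrac Bp\Big(H+\dfrac1\delta\Big),&\delta d\ge n,\\[2mm]\dfrac{BH}{p\delta}\Big(1+\dfrac{\log n}{1+\delta d}\Big),&\delta d<n.\end{cases} \tag{3}$$

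**Lemma 2.** Under Assumptions 1 and 2, each frame is successful with probability at least $1/2$, conditionally on the past. If a frame has $K_f$ rounds, then $N_bK_f=O(M)$.

*Proof.* Suppose first that $b<2$. Then $\delta d=O(1)$, and the exchange takes $BHd'=O(BH\delta^{-1}\log n)$ rounds. This is $O(M)$ in both cases of (3), since $\delta d\ge n$ now forces $n=O(1)$.

Let $b\ge2$. We have $\Lambda\le n$: either $\ell=\lfloor b/2\rfloor$ and $\Lambda=1$, or $\ell\ge d'/n\ge b/n$.

*Success probability.* We use the projection argument of [13]. Fix a lane, a nonzero $\chi\in\mathbb F_2^\gamma$ and an agent $i$. Let $I$ be the set of agents whose span contains a vector with prefix not orthogonal to $\chi$. This set is nonempty and never shrinks. A member of $I$ draws such a vector with probability $1/2$. By Lemma 1, in any round it transmits one with conditional probability at least $p/4$.

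Consider a window at whose start $i\notin I$. In the general case, look at the first round containing an edge that leaves this initial set $I$. That round and edge are determined before the round's draws. So $I$ grows during the window with probability at least $p/4$. In the case of a fixed digraph, use instead the first edge of a shortest path from $I$ to $i$. The distance from $I$ to $i$ then falls with probability at least $p/4$. In either case, $H$ such advances put $i$ in $I$.

Compare with a binomial variable of mean at least $16(H+\gamma)$. The Chernoff bound shows that $i\notin I$ after step 1 with probability at most $e^{-2(H+\gamma)}$. There are at most $\Lambda2^\gamma n\le2^\gamma4^H$ choices of the lane, $\chi$ and $i$, and $2^\gamma4^He^{-2(H+\gamma)}<1/2$. If no choice fails, all spans have dimension $\gamma$.

*Duration.* Since $\ell\le2d'/n$, there are at most $n+d'/\ell\le3d'/\ell$ tokens. Since $\Lambda\ell\ge b/4$, we get $m_0\le13d'/b$. Also $N_b\gamma\le2m_0$ and $N_b\le1+m_0/\ell$, with $1/\ell\le3/b+n/d'$. Therefore
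$$N_bK_f=O\Big(\frac Bp\Big[H+\frac{Hn}b+\frac{Hd'}{b^2}+\frac{d'}b\Big]\Big).$$
Here $b=\Theta(\delta d)=\Theta(1+\delta d)$ and $\log_2n\le H\le n\le d$. If $\delta d\ge n$, then $n/b$ and $H/b$ are $O(1)$, and $d'/b=O(1/\delta+H)$. Otherwise use $n/b=O(1/\delta)$ and $d'/b=O(\delta^{-1}\log n)$. Both cases give $O(M)$. ∎

Since the exchange makes no errors, the sequence $(h_t,z_t,s_t)$ is deterministic. The network and the compressors only determine when its terms are computed.

**Lemma 3.** Under Assumption 3, for all $i$ and $t$ we have $a_{i,t}\le A$ and
$$\|h_t-x^\star\|^2\le3R^2(1+\eta\mu)^{-t},\qquad s_t^2\le34R^2(1+\eta\mu)^{-t}.$$

*Proof.* Put $g_t=\eta F(h_t)$ and $\omega_t=z_t-h_t$, so that $v_t=\omega_t-g_t$. Steps 2 and 3 give
$$\|v_t\|\le\lambda_t\le\|v_t\|+s_t/32,\qquad\|\hat v_t-v_t\|\le\lambda_t/20. \tag{4}$$

*Quantizer range.* We have $\|g_{t+1}-g_t\|\le\|\hat v_t\|/20\le21\lambda_t/400$ and
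$$\omega_{t+1}=(g_t-g_{t+1})-(\hat v_t-v_t).$$
Thus $\|\omega_{t+1}\|\le\lambda_t/8$. As $\omega_0=0$, it follows that
$$\|\omega_t\|\le s_t/16\qquad\text{for all }t. \tag{5}$$
From $v_{t+1}=v_t+\omega_{t+1}-\omega_t+g_t-g_{t+1}$ we get $\|v_{t+1}\|\le2\lambda_t+s_t/16=s_{t+1}$. The choice of $s_0$ gives $\|v_{i,0}\|\le s_0$. Hence $a_{i,t}\le A$ always.

*NE-seeking error.* For $t\ge1$ we have $z_{t-1}=z_t+g_t$, so
$$\|z_{t-1}-x^\star\|^2=\|z_t-x^\star\|^2+2\langle g_t,h_t-x^\star\rangle+2\langle g_t,\omega_t\rangle+\|g_t\|^2.$$
By Assumption 3 and $\eta\mu\le1/20$, the second term on the right is at least $\eta\mu\|z_t-x^\star\|^2-\|\omega_t\|^2/10$. The last two terms equal
$$3\|\omega_t\|^2-4\langle\omega_t,v_t\rangle+\|v_t\|^2\ge\|v_t\|^2/2-5\|\omega_t\|^2.$$
By (4), $s_{t+1}\le2\|v_t\|+s_t/8$, and so $\|v_t\|^2/2\ge s_{t+1}^2/16-s_t^2/512$. Using (5) and $5.1/256+1/512<1/32$, we obtain
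$$(1+\eta\mu)\|z_t-x^\star\|^2+s_{t+1}^2/16\le\|z_{t-1}-x^\star\|^2+s_t^2/32.$$
Thus $V_t=\|z_t-x^\star\|^2+s_{t+1}^2/32$ satisfies $(1+\eta\mu)V_t\le V_{t-1}$.

Since $\|v_0\|=\|g_0\|\le R/20$, we have $s_0\le R$, $s_1\le R/4$ and $V_0\le1.002R^2$. For $t\ge1$ the claims follow from $s_t^2\le32V_{t-1}$ and
$$\|h_t-x^\star\|^2\le2V_t+s_t^2/128\le2V_t+V_{t-1}/4.$$
For $t=0$ they are immediate. ∎

**Theorem 1.** Let Assumptions 1–3 hold, let $M$ be given by (3), and put $k_0=BH(1+\log_2R)$. Under VTC-DNES, for every agent $i$ and all $k\ge k_0$,
$$\mathbb E\|x_{(i),k}-x^\star\|^2\le4R^2\exp\Big(-\frac{c\,(k-k_0)}{\kappa M}\Big).$$
The estimates also converge linearly almost surely. For $\varepsilon\le1/2$, the mean-square error is at most $\varepsilon^2$ after $O(\kappa M\log(R/\varepsilon))$ rounds.

*Proof.* Since $s_0\le R$, the initialization takes at most $k_0$ rounds. So at least $f=\lfloor(k-k_0)/K_f\rfloor$ frames are complete after $k$ rounds. If $S$ of the first $f$ frames are successful, at least $S/N_b-1$ iterations are complete.

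Put $\theta=\ln(1+\eta\mu)/N_b$, so that $1/(40\kappa N_b)\le\theta\le1/20$. Applying Lemma 2 frame by frame gives
$$\mathbb Ee^{-\theta S}\le\big((1+e^{-\theta})/2\big)^f\le e^{-\theta f/4}.$$
By Lemma 3, the mean-square error is at most
$$3R^2(1+\eta\mu)e^{-\theta f/4}\le4R^2\exp\Big(-\frac{k-k_0}{160\,\kappa N_bK_f}\Big).$$
Now use $N_bK_f=O(M)$. Markov's inequality and the Borel–Cantelli lemma give almost sure convergence with half the exponent. The last claim uses $BH\le M$. ∎

As in [1], thresholds can be used to trade speed for silence.

**Corollary 1.** Let Assumptions 1–3 hold, and let $\tau_k>0$ be common thresholds with $\tau_k\to0$. Before iteration $t$, let the agents stay silent, window by window, as long as $s_t\le\tau_k$ at the first round $k$ of the window. Then the estimates converge to $x^\star$ almost surely and in mean square. In the first $k$ rounds, each agent makes an expected number
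$$O\Big(\kappa M\log\big(2R+R/\min_{j\le k}\tau_j\big)\Big)$$
of transmissions.

*Proof.* Every pause ends, because $s_t>0$. Every exchange ends almost surely, by Lemma 2. Lemma 3 and dominated convergence give the first claim. An iteration that starts by round $k$ has $s_t>\min_{j\le k}\tau_j$. By Lemma 3 there are $O(\kappa\log(2R+R/\min_{j\le k}\tau_j))$ such iterations. Each lasts at most $2N_bK_f=O(M)$ rounds in expectation, and the initialization adds at most $k_0$. ∎

For polynomially decaying thresholds, the expected number of transmissions in $k$ rounds therefore grows only like $\log k$.

**Remark 2.** The proof in [1] derives the contraction factor $1-\mu_F^2/(4L_F^2)$, where $\mu_F/L_F\le\mu/(2nL_m)$ and $L_m$ is the largest Lipschitz constant of the maps $\nabla_iJ_i$. One can always take $L\le\sqrt nL_m$, so that time constant is at least $16n\kappa^2$. In the same setting, with $\delta$ and $p$ fixed, Theorem 1 gives $O(\kappa(D+\log n))$. This includes scalar actions.

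**Remark 3.** Common randomness affects only the speed. The branch of Algorithm 2 that uses alarms alone is valid for every $b$ and needs no random bits. With it, Theorem 1 holds with $M$ replaced by $BHd'$.

## IV. LOWER BOUNDS ON ROUNDS AND TRANSMISSIONS

We now consider arbitrary algorithms in the communication model of Section II. An agent accesses the game only by evaluating $\nabla_iJ_i$ at points of its choice. It may know $L$ and $\mu$, identify the senders it hears, use private and common randomness, and perform any measurable computation.

A *$(K,Q)$-algorithm* uses at most $K$ rounds and at most $Q$ gradient evaluations in total, after which each agent outputs its action. It *solves* a game if the joint output is within $\varepsilon$ of $x^\star$ with probability at least $1/2$. The auxiliary symbols of Section III are redefined below.

### A. Game Construction

Fix $\alpha\in(0,1/2]$ and an integer $N$. Put $\rho=\sqrt{1-\alpha}$ and $\sigma=\alpha/(8\sqrt N)$. Let $a_t=a\rho^t$, with $a>0$ chosen so that $\sum_{t=1}^Na_t^2=1/2$. Take orthonormal $u_1,\dots,u_N\in\mathbb R^{2m}$ and put $y^\star=\sum_ta_tu_t$. For $y\in\mathbb R^{2m}$ and $1\le t\le N$, define
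$$\zeta_t=\langle y,u_t\rangle,\qquad e_t=\zeta_t-a_t,\qquad w=\Big(\|y\|^2-\sum_t\zeta_t^2\Big)^{1/2},\qquad\varrho_t=\Big(w^2+\sum_{s<t}e_s^2\Big)^{1/2},$$
$$g_t=[3-\varrho_t/a_t]_0^1,\qquad c_t=[\zeta_t-\sigma w]_0^{a_t},\qquad c_{N+1}=0,$$
$$f_t=g_ta_t+(1-g_t)\rho c_{t+1},\qquad T(y)=\sum_{t=1}^Nf_tu_t.$$
The gate $g_t$ reveals $u_t$ only if $y$ is accurate in the earlier directions. The backward shift $\rho c_{t+1}$ keeps $T$ contracting toward $y^\star$ when the gates are closed.

**Lemma 4.**

(a) $\|T(y)-y^\star\|\le(1-\alpha/8)\|y-y^\star\|$ for all $y$.

(b) $T$ is $7$-Lipschitz.

(c) Suppose that sixteen indices $s<t$ satisfy $\zeta_s\le w/12$, and that $t=N$ or $\zeta_{t+1}\le\sigma w$. Then $f_t=0$.

*Proof.* We have $a_t-f_t=(1-g_t)\beta_t$, where
$$\beta_t=a_t-\rho c_{t+1}=\alpha a_t+\rho(a_{t+1}-c_{t+1})\in[0,a_t].$$
Moreover $0\le a_t-c_t\le|e_t|+\sigma w$ for $t\le N$.

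(a) If all $g_t=1$, then $T(y)=y^\star$. Otherwise let $\tau$ be the first index with $g_\tau<1$, and put $X^2=\sum_{t>\tau}e_t^2$. Then $\varrho_\tau>2a_\tau$, so $\|y-y^\star\|^2\ge4a_\tau^2+X^2$. Since $\sum_{t\ge\tau}a_t^2\le a_\tau^2/\alpha$ and $a_{N+1}\le a_\tau$,
$$\begin{aligned}\|T(y)-y^\star\|&\le\sqrt\alpha\,a_\tau+\rho\sqrt{X^2+a_\tau^2}+\sigma\sqrt N\,w\\&\le\sqrt{\alpha/2+\rho^2}\,\sqrt{3a_\tau^2+X^2}+\alpha w/8.\end{aligned}$$
The second step is the Cauchy–Schwarz inequality. Now use $\sqrt{\alpha/2+\rho^2}\le1-\alpha/4$ and $w\le\|y-y^\star\|$.

(b) Differentiate along a line with unit speed. Almost everywhere,
$$f_t'=g_t'\beta_t+(1-g_t)\rho c_{t+1}'.$$
The functions $w$ and $\varrho_t$ are distances to affine subspaces, so they are $1$-Lipschitz. Hence the vector $(c_t')$ has norm at most $1+\sigma\sqrt N\le2$.

Put $\varphi_t=\varrho_t/a_t$. Then $|g_t'|\le1/a_t$, and $g_t'=0$ unless $\varphi_t\in[2,3]$. Since
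$$\varphi_{t+1}^2\ge(1+\alpha)\varphi_t^2+e_t^2/a_t^2,$$
the indices with $\varphi_t\in[2,3]$, if there are any, form an interval $[t_1,t_2]$. Summing the last inequality gives
$$4\alpha(t_2-t_1)+\sum_{t=t_1}^{t_2-1}e_t^2/a_t^2\le5.$$
For $t_1\le t\le t_2-2$ we have $w\le3a_t$, and so $\beta_t/a_t\le\alpha+|e_{t+1}|/a_{t+1}+3\sigma$. For the last two indices we use $\beta_t/a_t\le1$. The vector $(g_t'\beta_t)$ therefore has norm at most
$$\sqrt{5\alpha/4}+\sqrt5+3\alpha/8+\sqrt2<5.$$
Adding the two bounds proves (b).

(c) We have $c_{t+1}=0$, so it suffices to show that $\varrho_t\ge3a_t$. This is clear if $w\ge3a_t$. Otherwise each of the sixteen indices has $|e_s|\ge a_s-a_t/4\ge3a_t/4$, which again gives $\varrho_t\ge3a_t$. ∎

Let $n\ge4$ and $m=\lfloor(d-n+3)/4\rfloor$. Take $d_1=d_2=m$ and $d_3=2m$, and divide the remaining dimensions among the other agents. Write $T=(T_1,T_2)$ according to $\mathbb R^{2m}=\mathbb R^m\times\mathbb R^m$, and define
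$$J_i=\tfrac12\|x_i-T_i(x_3)\|^2\ \ (i=1,2),\qquad J_3=\tfrac12\|x_3-(x_1,x_2)\|^2,\qquad J_i=\tfrac12\|x_i\|^2\ \ (i\ge4). \tag{6}$$
The point with $(x_1,x_2)=x_3=y^\star$ and all other actions zero is an NE $x^\star$ of norm one. By Lemma 4(b), $F$ is $8$-Lipschitz. Put $E_1=\|(x_1,x_2)-y^\star\|$ and $E_2=\|x_3-y^\star\|$. By Lemma 4(a),
$$\langle F(x),x-x^\star\rangle\ge E_1^2+E_2^2-(2-\alpha/8)E_1E_2+\sum_{i\ge4}\|x_i\|^2\ge\frac\alpha{16}\|x-x^\star\|^2.$$
So Assumption 3 holds with $\kappa=128/\alpha$. Each cost is also strongly convex in the agent's own action, as required in [1].

### B. Complexity Analysis

**Lemma 5.** Let $u$ be uniform on the unit sphere of $\mathbb R^{m'}$. Let $y_1,\dots,y_Q$ be chosen in turn, each as a function of the earlier values $\langle y_l,u\rangle$. If $\vartheta\in(0,1]$ and $m'\ge4Q/\vartheta^2$, then
$$\Pr\big(\langle y_l,u\rangle>\vartheta\|y_l\|\text{ for some }l\big)\le e^{-m'\vartheta^2/16}.$$

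*Proof.* Orthonormalize the $y_l$ as they appear, adding a new direction whenever $y_l$ lies in the previous span. Given the coordinates of $u$ along the directions found so far, the rest of $u$ is uniform on a sphere in their orthogonal complement. So the $Q$ coordinates have the same law as the first $Q$ standard coordinates of $u$.

The norm $\psi$ of the latter is a $1$-Lipschitz function of $u$, with $\mathbb E\psi\le\sqrt{Q/m'}\le\vartheta/2$. Concentration on the sphere [20] gives $\Pr(\psi\ge\mathbb E\psi+s)\le e^{-(m'-2)s^2/2}$. Take $s=\vartheta/2$. ∎

**Theorem 2.** Fix $n\ge4$, $B\ge1$, $\kappa\ge256$, $0<\varepsilon\le e^{-10}$, $\delta,p\in(0,1]$ and budgets $K,Q$. For all sufficiently large $d$ there are a compressor satisfying Assumption 2, and a family of games satisfying Assumption 3 with condition number $\kappa$ and $\|x^\star\|=1$, for which the following hold.

(i) There is a directed ring, active in one round of each window, such that any $(K,Q)$-algorithm solving all these games over it has
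$$K\ge c\,\frac{\kappa B}p\Big(n+\frac1\delta\Big)\log\frac1\varepsilon.$$

(ii) There is a history-dependent network satisfying Assumption 1 such that any $(K,Q)$-algorithm solving all these games over it makes, on one of them, an expected total number of transmissions of at least
$$c\,n\kappa B\Big(n+\frac1\delta\Big)\log\frac1\varepsilon.$$

*Proof.* Set
$$\alpha=\frac{128}\kappa,\qquad j_0=\Big\lfloor\frac{\ln(1/(5\varepsilon))}{16\alpha}\Big\rfloor,\qquad N=16j_0+\lceil1/\alpha\rceil,$$
$$J=\Big\lfloor\frac1{2\cdot10^5\,\delta}\Big\rfloor,\qquad W=\lfloor n/2\rfloor-1+J.$$
Then $j_0\ge1$, $j_0=\Omega(\kappa\log(1/\varepsilon))$ and $W=\Omega(n+1/\delta)$. None of these numbers depends on $d$.

*Compressor and games.* With probability $p$ the compressor returns the signs of the first $b=\lceil\delta d\rceil$ entries of its input, followed by zeros. Otherwise it returns $0$. It satisfies (1) with $r=1$, and $bJ\le d/10^5$ for large $d$.

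Let $I_j=\{t\le N:16(j-1)<t\le16j\}$. The *producer* of $I_j$ is agent 1 for odd $j$ and agent 2 for even $j$. The other of the two is its *consumer*. Independently for $i=1,2$, let the vectors $u_t$ produced by $i$ be a uniformly random orthonormal family in the $i$-th factor of $\mathbb R^m\times\mathbb R^m$. We use the games (6).

Only the gradients of agents 1 and 2 depend on these vectors. An evaluation by agent $i\in\{1,2\}$ amounts to a *query* $y$, answered by the sum of $f_t(y)u_t$ over the indices that $i$ produces.

*Networks and stages.* Place the agents on a directed ring so that both directed distances between agents 1 and 2 are at least $\lfloor n/2\rfloor$. The run is divided into stages $j=1,2,\dots$, each consisting of whole windows. At the start of stage $j$, let $U$ be the arc of $\lfloor n/2\rfloor$ agents that ends at the consumer of $I_j$. It does not contain the producer. Call the first agent of $U$ its *head*.

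In (i), the ring is active in the last round of each window, and the other graphs are empty.

In (ii), the first round of a window contains all ring edges except the one entering the head, and all edges between agents outside $U$. The only further link of the window goes to the head, from a uniformly random agent outside $U$, in a uniformly random round.

Both networks satisfy Assumption 1. In both, exactly one link enters $U$ in each window. Call the window a *crossing* if this link carries a nonzero packet. At the end of a crossing the head is removed from $U$, unless it is the consumer. The stage ends after $W$ crossings. Thus at most $J$ crossings of a stage occur while the consumer is the head.

*Counting crossings.* In (i), each complete window is a crossing with conditional probability at most $p$. So the expected number of crossings is at most $pK/B$.

In (ii), the agents outside $U$ receive packets only in the first round of a window. Their transmissions during the window are therefore independent of the random link. If they make $Z$ transmissions, the crossing probability is at most $Z/(B|\mathcal V\setminus U|)\le2Z/(nB)$.

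Suppose that $K\le Bj_0W/(4p)$ in case (i), or that the expected number of transmissions is at most $nBj_0W/8$ on every game in case (ii). By Markov's inequality, with probability at least $3/4$ there are fewer than $j_0W$ crossings, and then the run ends in a stage $j\le j_0$. We show that the algorithm then fails to solve some game. This proves both bounds.

*Good queries.* Count the final output of agent 3 as one more query, which receives no answer. Call a query in stage $j$ *good* if

- (G1) $\zeta_s\le\sigma w$ for all $s>16j$, and
- (G2) $\zeta_s\le w/12$ for all $s\in I_j$, in case the query is made by the consumer of $I_j$.

The answer to a good query contains no $u_t$ with $t>16j$. For the consumer this follows from Lemma 4(c) with the indices $I_j$. For the producer, any such $t$ exceeds $16(j+1)$, and we use the indices $I_{j+1}$ together with $\sigma\le1/12$.

Define the *truncated run* by deleting the terms with $t>16j$ from all answers in stage $j$, and by stopping after stage $j_0$ at the latest. If all its queries are good, it coincides with the true run until it stops. We bound the probability of a bad query in the truncated run.

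Fix $j$ and $s\in I_j$. Condition on all random draws of the algorithm, the compressors and the network, and on all $u_t$ with $t\ne s$. For large $d$, the vector $u_s$ is uniform on the unit sphere of a subspace of dimension at least $m-N\ge d/5$. Let $\Pi$ be the projection onto this subspace. Then $\zeta_s=\langle\Pi y,u_s\rangle$ and $\|\Pi y\|^2\le\zeta_s^2+w^2$. Hence, for $0<\theta\le1$,
$$\zeta_s>\theta w\quad\Longrightarrow\quad\langle\Pi y,u_s\rangle>(\theta/2)\|\Pi y\|. \tag{7}$$

Before stage $j$, the truncated run depends on $u_s$ only through the numbers $\zeta_s$ of its successive queries. By (7) and Lemma 5, applied to $Q+1$ queries, (G1) fails at the index $s$ with probability at most $e^{-\sigma^2d/320}$.

For (G2), define the *record* of stage $j$ as follows. It states for each window whether the link into $U$ carried no packet, the zero packet or a nonzero packet. It also lists the at most $J$ nonzero packets that this link delivers to the consumer. After padding, there are at most $3^K2^{bJ}$ records.

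Given a record and the states at the start of the stage, we can simulate the agents in $U$. The contents of the other crossing packets are not needed, because their receiver leaves $U$ before it can send anything further into $U$. The truncated answers to the consumer do not contain $u_s$, since it belongs to the producer. So, for each fixed record, the queries before stage $j$ followed by the consumer's simulated queries form a procedure as in Lemma 5. We cut it off after $Q+1$ queries. A union bound over the records shows that (G2) fails at $s$ with probability at most $3^K2^{bJ}e^{-d/46080}$.

Altogether, some query is bad with probability at most
$$N\big(e^{-\sigma^2d/320}+3^Ke^{d/10^5-d/46080}\big),$$
which is below $1/12$ for large $d$.

*NE-seeking error.* With probability at least $2/3$, the true run thus ends in a stage $j\le j_0$ and the output $y$ of agent 3 satisfies (G1). Then $a_s\le|e_s|+\sigma w$ for all $s>16j_0$, so
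$$2\|y-y^\star\|\ge\Big(\sum_{16j_0<s\le N}a_s^2\Big)^{1/2}\ge\frac{\rho^{16j_0}}2.$$
The last step uses $1-\rho^{2\lceil1/\alpha\rceil}\ge1/2$. Since $\rho\ge e^{-\alpha}$, we get $\|y-y^\star\|\ge5\varepsilon/4$. By averaging over the games, the algorithm fails on one of them with probability at least $2/3$. ∎

**Remark 4.** Take $H=n$, $R=1$ and $\delta d\ge n$. By Theorem 1 and Markov's inequality, VTC-DNES solves every game in $K=O(\kappa B(n+1/\delta)p^{-1}\log(1/\varepsilon))$ rounds. It uses at most $nK$ transmissions and $n(K+1)$ gradient evaluations. These budgets do not depend on $d$. So, in the parameter range of Theorem 2 and for large $d$, its number of rounds is optimal up to a constant factor. For $p=1$, the same holds for its number of transmissions. No triggering rule can then save more than a constant factor on the worst network.

**Remark 5.** The compressor in Theorem 2 has finitely many outputs. It satisfies Assumption 2 but not the global condition of [1]. The games (6) are restricted strongly monotone, and we do not claim that they are monotone.

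## V. CONCLUSION AND FUTURE WORK

We have shown that compressed and event-triggered NE seeking in Lipschitz, restricted strongly monotone games can converge linearly on every $B$-strongly connected network, without acknowledgments and with a time constant linear in $\kappa$. In sufficiently high dimension, and with common randomness, the worst-case number of rounds is $\Theta(\kappa B(n+1/\delta)p^{-1}\log(1/\varepsilon))$. For $p=1$ and history-dependent networks, the worst-case number of transmissions is $n$ times this quantity.

The constants have not been optimized, and no numerical experiments are reported. Future work may determine the optimal cost when $\delta d<n$, and the optimal number of transmissions when the graphs are fixed in advance.
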